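\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{booktabs,enumitem}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\grad}{\nabla}
\newcommand{\Hess}{\nabla^2}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\numberwithin{equation}{section}

\title{Escaping Saddle Points via Path Length:\\
A Short Proof and a Necessary Correction of the PSD Complexity Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

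\begin{document}
\maketitle

\begin{abstract}
Alpay and Alakkad state an explicit bound on the number of gradients that their
Perturbed Saddle-escape Descent (PSD) algorithm needs to reach an
$(\epsilon,\sqrt{\rho\epsilon})$-second-order stationary point. We show that
this theorem is false as printed, and we give a short, self-contained proof of a
corrected version. Once the perturbation radius is divided by the episode
length, PSD needs at most $1+901L^2\ell\Delta_f/\epsilon^2$ gradients, where $L$
is the logarithm in the episode length. The printed bound then holds, with all
its constants, whenever $L\le\ell/\sqrt{\rho\epsilon}$, and so for all
sufficiently small $\epsilon$. Counterexamples show that neither the change of
radius nor this condition can be omitted. The proof replaces the error expansion
and induction of the standard analysis by one application of the Cauchy--Schwarz
inequality. This also lowers the standard factor $\log^4 d$ to $\log^2 d$, which
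is the true order for this algorithm.
\end{abstract}

\section{Introduction}

Gradient descent slows down near a saddle point. The usual remedy is an
\emph{escape episode}: add a small random vector to the iterate and take a fixed
number of gradient steps. The main difficulty in analyzing such a method is to
show that an episode is very likely to lower the objective.

Alpay and Alakkad \cite{AA} study an instance with explicit parameters, called
PSD. For an objective on $\R^d$ with $\ell$-Lipschitz gradient, $\rho$-Lipschitz
Hessian and initial gap $\Delta_f$, they set
\begin{equation}\label{eq:params}
\eta=\frac1{2\ell},\quad \gamma=\sqrt{\rho\epsilon},\quad
M=1+\Bigl\lceil\frac{128\ell\Delta_f}{\epsilon^2}\Bigr\rceil,\quad
L=\log\frac{16dM}{\delta},\quad T=\Bigl\lceil\frac{8\ell L}{\gamma}\Bigr\rceil,
\end{equation}
and use the perturbation radius $r=\gamma/(8\rho)$. Their main theorem
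\cite[Theorem~3.1]{AA} asserts that, with probability at least $1-\delta$, PSD
finds an approximate second-order stationary point using
\begin{equation}\label{eq:printed}
N\le\frac{4\ell\Delta_f}{\epsilon^2}+MT
\end{equation}
gradient evaluations. That statement is false, so we cannot prove it as printed.
We prove it with two amendments and show that neither can be dropped.

\subsection{Our Contributions}

\begin{itemize}[leftmargin=*,itemsep=1ex]
\item \textbf{A corrected theorem:} We keep \eqref{eq:params} and take
$r=\gamma/(8\rho T)$. Theorem~\ref{thm:main} gives an explicit bound for all
values of the parameters, and gives \eqref{eq:printed} when $L\le\ell/\gamma$.
\item \textbf{A simpler escape argument:} We classify trajectories by their
length. A two-line inequality (Lemma~\ref{lem:ratio}) shows that two short
trajectories keep separating at nearly their initial rate or faster. The
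complete proof is in Section~\ref{sec:main}.
\item \textbf{Necessity and sharpness:} With the original radius, PSD can need
polynomially many episodes in $d$. With any smaller radius it can still need
$\Omega(\log d)$ episodes (Theorem~\ref{thm:lower}). These examples are not used
in the proof of Theorem~\ref{thm:main}.
\end{itemize}

\subsection{Related Work}

\textbf{Perturbed gradient methods.} Ge et al.\ \cite{Ge} proved that noise
gives escape in polynomial time. Jin et al.\ \cite{Jin17} obtained a $\log^4d$
dependence, using a small radius and a comparison of two trajectories to show
that the bad perturbations form a thin set. The simplest proof we know for this
type of algorithm, and the closest to ours, is their later one
\cite[Section~5]{Jin21}, which uses the ``improve or localize'' principle of
\cite{JNJ}. We take that principle, the two-trajectory comparison and the volume
argument from these papers. Our contribution is the way the two trajectories are
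compared; Section~\ref{sec:role} describes the difference.

\textbf{Logarithmic convexity.} For a fixed symmetric matrix $A$, it is
classical that the ratios $\norm{A^{t+1}z}/\norm{A^tz}$ are nondecreasing.
Lemma~\ref{lem:ratio} extends this to a varying matrix. It is a discrete form of
the logarithmic convexity method of Agmon and Nirenberg \cite{AN}. Dixit,
G\"urb\"uzbalaban and Bajwa \cite{DGB} use a related monotonicity for the
distance from one trajectory to a nondegenerate saddle. We have not seen the
method combined with path length to analyze perturbed gradient descent.

\textbf{Other escape mechanisms.} Methods that extract a negative curvature
direction from gradient differences and then step along it lose only one factor
of $\log d$ \cite{NEON,NEON2,ZL}. A recent randomized trust-region method has
logarithmic dependence under nondegeneracy assumptions \cite{DJSB}. These are
different algorithms, and their guarantees do not apply to PSD.

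\textbf{Hard instances.} Du et al.\ \cite{Du} slow down unperturbed gradient
descent with a chain of saddles. Our examples also use a chain, timed to match
the episodes of PSD.

\section{Mathematical Framework}

\subsection{Notation}
Throughout, $f:\R^d\to\R$ is of class $C^2$, the starting point is $x_0$, and
$\Delta_f=f(x_0)-\inf f$. We write $\norm{\cdot}$ for the Euclidean and operator
norms, and $B(0,r)$ for the closed ball of radius $r$. Logarithms are natural,
so $L\ge\log16>2$.

\subsection{Regularity Assumptions}

\begin{assumption}[Lipschitz Gradient]\label{ass:grad}
$\norm{\grad f(x)-\grad f(y)}\le\ell\norm{x-y}$ for all $x,y$.
\end{assumption}

\begin{assumption}[Lipschitz Hessian]\label{ass:hess}
$\norm{\Hess f(x)-\Hess f(y)}\le\rho\norm{x-y}$ for all $x,y$.
\end{assumption}

\begin{assumption}[Finite Gap]\label{ass:gap}
$\Delta_f<\infty$.
\end{assumption}

Here $\ell,\rho>0$. In \cite{AA} the set $\{f\le f(x_0)\}$ is required to be
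bounded, which implies Assumption~\ref{ass:gap}. Our counterexamples meet this
stronger requirement.

\subsection{Optimality Condition}

\begin{definition}[Approximate Second-Order Stationarity]
We call $x$ an $(\epsilon,\gamma)$-SOSP when $\norm{\grad f(x)}\le\epsilon$ and
$\lambda_{\min}(\Hess f(x))\ge-\gamma$.
\end{definition}

\section{The PSD Algorithm with a Smaller Radius}

\begin{algorithm}[H]
\caption{PSD \cite{AA}, with the radius as an input}\label{alg:psd}
\KwIn{$x_0$, a radius $r$, and the parameters \eqref{eq:params}}
$x\gets x_0$\;
\While{true}{
 \uIf{$\norm{\grad f(x)}>\epsilon$}{
  $x\gets x-\eta\grad f(x)$\tcp*{descent step}}
 \uElseIf{$\lambda_{\min}(\Hess f(x))\ge-\gamma$}{\KwRet{$x$}\;}
 \Else{
  $y_0\gets x+\xi$, with $\xi$ uniform in $B(0,r)$\tcp*{escape episode}
  $y_{t+1}\gets y_t-\eta\grad f(y_t)$ for $t=0,\dots,T-1$\;
  $x\gets y_T$\;}
}
\end{algorithm}

\medskip
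As in the analysis of \cite{AA}, the eigenvalue test is taken to be exact, and
its cost is not part of the number $N$ of gradient evaluations. The test only
decides when to stop and supplies no direction.

\subsection{Main Theoretical Result}\label{sec:main}

\begin{theorem}[Corrected Global Complexity]\label{thm:main}
Suppose that Assumptions \ref{ass:grad}--\ref{ass:gap} hold, $\epsilon>0$ and
$\delta\in(0,1)$. Put
\[
r=\frac{\gamma}{8\rho T},\qquad
K=\frac{100L\sqrt\rho\,\Delta_f}{\epsilon^{3/2}}.
\]
With probability at least $1-\delta$, Algorithm~\ref{alg:psd} returns an
$(\epsilon,\sqrt{\rho\epsilon})$-SOSP after at most $K$ episodes, and
\begin{equation}\label{eq:new}
N\le1+\frac{901L^2\ell\Delta_f}{\epsilon^2}.
\end{equation}
If $L\le\ell/\gamma$, then $K\le M$ and \eqref{eq:printed} holds on the same
event.
\end{theorem}

\begin{proof}
Replace $f$ by $z\mapsto\rho^2\gamma^{-3}f(\gamma z/\rho)$. This rescales the
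iterates, preserves $M,L,T,K$, and turns $\ell$ and $\Delta_f$ into
$\ell/\gamma$ and $\sqrt\rho\,\Delta_f/\epsilon^{3/2}$. We may therefore assume
that $\rho=\epsilon=\gamma=1$. Call an episode \emph{successful} if it lowers
$f$ by at least $1/(100L)$. We use Lemmas \ref{lem:descent}
and~\ref{lem:escape}, proved below.
\begin{enumerate}[leftmargin=*]
\item \textbf{Counting episodes:} If an episode starts at $x$, let $u_1$ be a
unit eigenvector for $\lambda_{\min}(\Hess f(x))<-1$ with
$\ip{\grad f(x)}{u_1}\le0$. Taylor's formula gives
$\inf f\le f(x+u_1)\le f(x)-\frac12+\frac16$. Descent steps lower $f$. Hence, if
the $k$th episode starts after $k-1$ successful ones, then
$\Delta_f\ge\frac{k-1}{100L}+\frac13$, and so $k\le K$.

\item \textbf{Failure probability:} By Step 1, a first failure can occur only in
the first $\lfloor K\rfloor$ episodes. We have $e^L\ge2048\,d\ell\Delta_f/\delta$
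and $L^2e^{-L}\le4e^{-2}$. By Lemma~\ref{lem:escape}, the probability of any
failure is at most
\[
K\cdot36\,d\ell Le^{-2L}\le\tfrac{3600}{2048}\,L^2e^{-L}\delta<\delta.
\]

\item \textbf{Counting gradients:} Suppose no episode fails. By
Lemma~\ref{lem:descent} there are at most $\frac83\ell\Delta_f$ descent steps.
So the algorithm stops, necessarily at an SOSP, and
\[
N\le1+\tfrac83\ell\Delta_f+K(T+1).
\]
If $\ell\le1$, no episode occurs and the last term can be omitted. Otherwise
$T+1\le9\ell L$. In both cases \eqref{eq:new} follows. If $L\le\ell$, then
$K\le100\ell\Delta_f\le M$ and $T\ge4$, so
$1+K(T+1)\le(1+128\ell\Delta_f)T\le MT$. This gives \eqref{eq:printed}.\qedhere
\end{enumerate}
\end{proof}

\begin{lemma}[Decrease in One Step]\label{lem:descent}
The point $y^+=y-\eta\grad f(y)$ satisfies
\[
f(y)-f(y^+)\ge\frac3{8\ell}\norm{\grad f(y)}^2=\frac{3\ell}2\norm{y^+-y}^2.
\]
\end{lemma}

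\begin{proof}
By Assumption~\ref{ass:grad},
$f(y^+)\le f(y)-(\eta-\ell\eta^2/2)\norm{\grad f(y)}^2$, and $\eta=1/(2\ell)$.
\end{proof}

\begin{lemma}[Persistence of Growth]\label{lem:ratio}
Let $z_{t+1}=A_tz_t$, where $z_0\ne0$ and the matrices $A_t$ are symmetric and
invertible. Then the ratios $q_t=\norm{z_{t+1}}/\norm{z_t}$ satisfy
$q_{t+1}\ge q_t-\norm{A_{t+1}-A_t}$.
\end{lemma}

\begin{proof}
By symmetry and the Cauchy--Schwarz inequality,
\[
\norm{z_{t+1}}^2=\ip{A_tz_{t+1}}{z_t}
\le\bigl(\norm{z_{t+2}}+\norm{A_{t+1}-A_t}\,\norm{z_{t+1}}\bigr)\norm{z_t}.
\]
Divide by $\norm{z_{t+1}}\,\norm{z_t}$.
\end{proof}

\begin{lemma}[Decrease in One Episode]\label{lem:escape}
Let $\rho=\epsilon=1$ and $r=1/(8T)$. If $\norm{\grad f(x)}\le1$ and
$\lambda_{\min}(\Hess f(x))<-1$, then an episode started at $x$ satisfies
$f(y_T)\le f(x)-1/(100L)$, except with probability at most
$36\,d\ell Le^{-2L}$.
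\end{lemma}

\begin{proof}
The hypothesis forces $\ell>1$. Thus $\eta<\frac12$, $8\ell L\le T\le9\ell L$
and $r\le\frac1{64\ell L}\le\frac1{128}$. Let
$S=\sum_{t<T}\norm{y_{t+1}-y_t}$ be the length of the trajectory, and call $\xi$
\emph{short} if $S\le\frac25$.
\begin{enumerate}[leftmargin=*]
\item \textbf{Long trajectories succeed:} The perturbation raises $f$ by at most
$r+\ell r^2/2\le\frac1{60L}$. If $S>\frac25$, Lemma~\ref{lem:descent} and
Cauchy--Schwarz give
\[
f(y_0)-f(y_T)\ge\frac{3\ell S^2}{2T}\ge\frac2{75L}=\frac1{60L}+\frac1{100L}.
\]

\item \textbf{Short trajectories separate:} Let $u_1$ be an eigenvector for
$\lambda_{\min}(\Hess f(x))$. Take two short perturbations whose difference is a
nonzero multiple of $u_1$, with trajectories $y_t$ and $y_t'$. Then
$z_t=y_t-y_t'$ satisfies
\[
z_{t+1}=A_tz_t,\qquad
A_t=I-\eta\int_0^1\Hess f\bigl(sy_t+(1-s)y_t'\bigr)\,ds\succeq\tfrac12I.
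\]
Since the Hessian is $1$-Lipschitz, $q_0\ge1+\eta(1-r)$ and
\[
\norm{A_{t+1}-A_t}\le\tfrac\eta2\bigl(\norm{y_{t+1}-y_t}+\norm{y'_{t+1}-y'_t}\bigr).
\]
The right-hand sides sum to at most $\frac25\eta$. By Lemma~\ref{lem:ratio}, for
every $t<T$,
\[
q_t\ge1+\eta\bigl(\tfrac35-r\bigr)\ge1+\tfrac47\eta\ge e^{\eta/2}.
\]
The last inequality holds for $\eta\in[0,\frac12]$ by convexity, because
$e^{1/4}<\frac97$. As $\eta T\ge4L$, we obtain
$e^{2L}\norm{z_0}\le\norm{z_T}\le2r+\frac45<1$.

\item \textbf{Short perturbations are rare:} They form a closed set which, by
Step 2, meets each line parallel to $u_1$ in a set of diameter at most
$e^{-2L}$. Its volume is therefore at most $e^{-2L}V$, where $V$ is the volume of
a $(d-1)$-dimensional ball of radius $r$. The ball $B(0,r)$ contains a double
cone of volume $2rV/d$. So $\xi$ is short with probability at most
$de^{-2L}/(2r)=4dTe^{-2L}\le36\,d\ell Le^{-2L}$.\qedhere
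\end{enumerate}
\end{proof}

\section{The Growth Inequality and Its Role}\label{sec:role}

The proof in \cite[Section~5]{Jin21} also starts from $z_{t+1}=A_tz_t$. It
freezes the matrix at $A=I-\eta\Hess f(x)$, expands
\[
z_t=A^tz_0+\sum_{s<t}A^{t-1-s}(A_s-A)z_s,
\]
and shows by induction that the sum stays below half of the first term. The
errors accumulate over the whole episode. The trajectories must therefore be
confined to a ball of radius $O(\gamma/(\rho L))$, and the other thresholds must
be tuned to this radius. The resulting decrease per episode is of order
$L^{-3}\gamma^3/\rho^2$.

Lemma~\ref{lem:ratio} removes the expansion, the inductive error bound and the
logarithmic localization scale. Each step is compared only with the next one, so
the total loss in growth rate is controlled by path length, however long the
episode lasts. The fixed length $\frac25\gamma/\rho$ suffices, and the decrease
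becomes of order $L^{-1}\gamma^3/\rho^2$.

\section{Failure Modes of the Original Statement}

\begin{theorem}[Lower Bounds on the Number of Episodes]\label{thm:lower}
There are absolute constants $\ell_0,\rho\ge1$ with the following property. Fix
$\delta\in(0,1)$ and $\epsilon=1/\rho$, so that $\gamma=1$. Let
$\ell=\ell(d)\in[\ell_0,d^{1/10}]$ and $\Delta_f=10$, and consider either of the
cases
\begin{enumerate}[label=\textup{(\alph*)}]
\item $r=\gamma/(8\rho)$ and $J=\lfloor d^{1/5}\rfloor$;
\item $r=r(d)\in(0,\gamma/(8\rho)]$ is arbitrary and
$J=\lfloor10^{-6}L\rfloor$.
\end{enumerate}
For all large $d$ there are a point $x_0$ and a smooth $f:\R^d\to\R$ with
bounded sublevel sets, satisfying Assumptions \ref{ass:grad}--\ref{ass:gap} with
these values, on which Algorithm~\ref{alg:psd} performs at least $J$ episodes
with probability $1-o(1)$ as $d\to\infty$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. In this setting $M=O(\ell)$, so
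\eqref{eq:printed} would give $N=O(\ell T)$, whereas $J$ episodes cost at least
$JT$ gradients.

\begin{remark}[The radius must change]
Case (a) disproves \cite[Theorem~3.1]{AA}, since $J/\ell\to\infty$. The choice
$\ell=d^{1/10}$ shows that adding the condition $L\le\ell/\gamma$ does not repair
it. An inexact eigenvalue test would not help: each of the $J$ episodes starts
at a point with curvature $-2\gamma$, which is not a valid output.
\end{remark}

\begin{remark}[The condition cannot be dropped]
Case (b) with $\ell=\ell_0$ shows that no smaller radius gives
\eqref{eq:printed} for all parameters. It also gives $N=\Omega(L^2)$ with
$\ell,\rho,\epsilon,\Delta_f$ fixed, so the dependence on $d$ in \eqref{eq:new}
is sharp. Both examples need extremely large $d$, and they say nothing about the
experiments in \cite{AA}.
\end{remark}

\begin{remark}[A gap in the original argument]
Appendix A of \cite{AA} derives
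$|z_{t+1,1}|\ge(1+\frac\gamma{2\ell})|z_{t,1}|-\frac{33\epsilon}{64\ell}$ for the
displacement $z_{t,1}$ from $x$ along $u_1$. This forces growth only when
$|z_{t,1}|>\frac{33\epsilon}{32\gamma}=\frac{33}4r$, but it is derived inside a
ball of radius $2r$.
\end{remark}

\begin{table}[ht]
\centering
\caption{Analyses of perturbation followed by gradient descent, in units with
$\rho=\epsilon=1$. In the first row, $L$ denotes the corresponding logarithm of
that paper.}
\medskip
\small
\begin{tabular}{@{}lccl@{}}
\toprule
\textbf{Analysis} & \textbf{Decrease per episode} & \textbf{Gradients} &
\textbf{Status}\\
\midrule
Jin et al.\ \cite{Jin21} & $\Omega(L^{-3})$ & $O(\ell\Delta_fL^4)$ & Proved\\
Alpay--Alakkad \cite{AA} & $1/(128\ell)$ & $O(\ell^2\Delta_fL)$ &
False as printed\\
Theorem~\ref{thm:main} & $1/(100L)$ & $1+901\,\ell\Delta_fL^2$ &
Proved, sharp in $d$\\
\bottomrule
\end{tabular}
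\end{table}

\appendix

\section{Detailed Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We build a gently sloping valley whose floor turns into a ridge on short,
equally spaced stretches. One episode carries the iterate from one ridge to the
next. In case (a), the perturbation also restores the height lost during the
previous episode. Asymptotic notation refers to $d\to\infty$ with $\delta$ fixed.

\subsection{The Objective}

Write $x=(u,v,w)\in\R\times\R\times\R^{d-2}$. Let $x_0=(0,0,w_0)$ with
$\norm{w_0}=1$, and let $P=1000$. Fix smooth functions on $\R$ as follows.
\begin{itemize}[leftmargin=*,itemsep=0.3ex]
\item $a$ is $P$-periodic with values in $[-2,1]$. It equals $-2$ within
distance $1$ of $P\Z$, and equals $1$ at distance at least $2$ from $P\Z$.
\item $\phi$ has compact support and values in $[0,1]$, and $\phi(u)=u^2/2$ on
$[-1,1]$.
\item $\chi$ has values in $[0,1]$, equals $1$ on $(-\infty,0]$ and vanishes on
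$[1,\infty)$.
\item $\psi$ vanishes on $(-\infty,1]$, has minimum $-10$, and $\psi(t)=t$ for
$t\ge3$.
\end{itemize}
Let $g:\R^d\to[-1,1]$ be any smooth function with $g(x_0)=0$ whose derivatives
of orders one to three have operator norm at most $1$. Set
\[
f(x)=\chi(\norm x-d)\bigl(a(v)\phi(u)+g(x)\bigr)+\psi(\norm x-d).
\]
Then $f$ has bounded sublevel sets, $f(x_0)=0$ and $\inf f=-10$. Outside the
ball of radius $\frac14$, the first three derivatives of the Euclidean norm are
bounded independently of the dimension. Hence $f$ satisfies Assumptions
\ref{ass:grad} and~\ref{ass:hess} with constants $\ell_0,\rho\ge1$ that depend
on neither $d$ nor $g$.

All the parameters of the algorithm are thus fixed before $g$ is chosen. With
$\tau=\eta T$, we have
\begin{equation}\label{eq:sizes}
d\le e^L=O(d^{1.1}),\qquad 4L\le\tau\le4.5L,\qquad e^{\tau/50}=O(d^{0.1}).
\end{equation}
In both cases $J\le d^{1/5}$ for large $d$.

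\subsection{The Slope}

Put $p(x)=(v,\norm w)\in\R^2$, $R=\sqrt{1+r^2}$, $p_k=(kP,R)$ and $b=(P,1-R)$.
Let $\Sigma_k$ be the segment from $p_k$ to $p_k+b=((k+1)P,1)$. We construct a
smooth $U:\R^2\to\R$ and a constant $\kappa\in(0,\frac18]$, with $\kappa$
independent of $d$, such that
\begin{enumerate}[label=(\roman*),itemsep=0.3ex]
\item $\grad U=-b$ on the $\kappa$-neighborhoods of
$\Sigma_0,\dots,\Sigma_{J-1}$;
\item $U(v,s)$ does not depend on $s$ when $s\le\frac14$;
\item $|U|\le L+O(1)$, and the derivatives of $U$ of orders one to three are
$O(1)$.
\end{enumerate}

\textbf{Case (a).} Here $b$ is independent of $d$ and is not horizontal. So the
segments $\Sigma_k$, $k\in\Z$, lie on distinct, equally spaced parallel lines.
Choose $\kappa\le\frac18$ so that their $2\kappa$-neighborhoods are disjoint.
Let $\zeta$ be a smooth cutoff that equals $1$ on the $\kappa$-neighborhood of
the segment $[0,b]$ and is supported in its $2\kappa$-neighborhood. Take
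\[
U(p)=-\sum_{k\in\Z}\ip{b}{p-p_k}\,\zeta(p-p_k).
\]
This function is independent of $d$ and periodic in $v$, and it satisfies
(i)--(iii).

\textbf{Case (b).} Fix a smooth $m$ supported in $[\frac14,3]$ with $m(s)=s$ on
$[\frac12,2]$. Take $\kappa=\frac18$ and
\[
U(v,s)=(R-1)\,m(s)-P\int_0^v\chi(-t-1)\,\chi(t-JP-1)\,dt.
\]
The integrand equals $1$ on $[-1,JP+1]$ and vanishes outside $[-2,JP+2]$. Since
$P^2J\le L$, properties (i)--(iii) follow.

\medskip
In both cases put $g(x)=\bigl(U(p(x))-U(0,1)\bigr)/\tau$. This function is smooth
by (ii). By (iii), $|g|\le\frac12+o(1)$ and its first three derivatives are
$O(1/\tau)$. So $g$ is admissible for large $d$.

\subsection{The Perturbations}

Let $\theta=d^{-1/4}$. Call a perturbation $\xi=(\xi_u,\xi_v,\xi_w)$ at the
point $(u,v,w)$ \emph{typical} if
\[
|\xi_u|\le\theta,\qquad|\xi_v|\le\theta,\qquad
|\ip{\xi_w}{w}|\le\theta\norm w,\qquad r^2-\norm\xi^2\le\theta.
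\]
For every unit vector $n$ we have $\E\ip{\xi}{n}^2=r^2/(d+2)$, and
$\E(r^2-\norm\xi^2)=2r^2/(d+2)$. By Markov's inequality, each perturbation is
atypical with probability at most $5d^{-1/2}$, conditionally on the past. With
probability $1-o(1)$, none of the first $J$ perturbations is atypical. We work
on this event, with $d$ large. In particular $6J\theta<\kappa$ and $JP+4<d$.

\subsection{The Trajectory}

We show by induction on $k\le J$ that the algorithm completes $k$ episodes and
is then at a point $x=(u,v,w)$ with
\begin{equation}\label{eq:outer}
|u|\le\theta,\qquad\norm{p(x)-(kP,1)}\le6k\theta.
\end{equation}
This holds for $k=0$. Assume it for some $k<J$.

\textbf{An episode starts.} Near $x$ we have $f=-u^2+g$, and $g$ does not depend
on $u$. Hence $\norm{\grad f(x)}\le2\theta+O(1/\tau)<\epsilon$ and
$\partial_u^2f(x)=-2<-\gamma$. So the algorithm draws a perturbation, which is
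typical. It follows that
\[
\bigl|\norm{w+\xi_w}^2-\norm w^2-r^2\bigr|\le2\theta\norm w+\theta+2\theta^2.
\]
As $\norm w\ge\frac78$, the number $\norm{w+\xi_w}$ is within $4\theta$ of
$\sqrt{\norm w^2+r^2}$. The map $(v,s)\mapsto(v,\sqrt{s^2+r^2})$ is
$1$-Lipschitz and sends $(kP,1)$ to $p_k$. Writing $u_t,v_t$ for the first two
coordinates of $y_t$, we get $|u_0|\le2\theta$ and
$\norm{p(y_0)-p_k}\le(6k+5)\theta$.

\textbf{The episode follows $\Sigma_k$.} We claim that, for $0\le t\le T$,
\begin{equation}\label{eq:inner}
|u_t|\le2\theta e^{\tau/50},\qquad
\bigl\lVert p(y_t)-p_k-\tfrac tT\,b\bigr\rVert\le\bigl(6k+5+\tfrac tT\bigr)\theta.
\end{equation}
We have just checked $t=0$. Suppose the claim holds for all indices $i\le t$,
where $t<T$. For these indices $|u_i|=O(d^{-0.15})$ by \eqref{eq:sizes}, the
point $p(y_i)$ lies within $\kappa$ of $\Sigma_k$, and $\norm{y_i}<d$. By (i),
the gradient step is therefore exactly
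\[
u_{i+1}=\bigl(1-\eta a(v_i)\bigr)u_i,\qquad
p(y_{i+1})=p(y_i)+\frac bT-\Bigl(\frac\eta2\,a'(v_i)u_i^2,\ 0\Bigr).
\]
The last term has norm $O(\tau d^{-0.3})/T\le\theta/T$. This gives the second
bound in \eqref{eq:inner} at $t+1$.

For the first bound, note that $|v_i-kP-iP/T|\le1$. So $a(v_i)=1$ unless $iP/T$
is within $3$ of $0$ or $P$. At most $6T/P+2\le T/100$ indices are exceptional
in this way. Each of them multiplies $|u_i|$ by at most $e^{2\eta}$, and every
other index multiplies it by at most $e^{-\eta}$. Thus
$|u_{t+1}|\le2\theta e^{\tau/50}$, which proves \eqref{eq:inner}.

\textbf{The episode ends on the next ridge.} The same count over the whole
episode gives $|u_T|\le2\theta e^{0.02\tau-0.99\tau}\le\theta$. Together with
\eqref{eq:inner} at $t=T$, this is \eqref{eq:outer} for $k+1$. Hence the
algorithm performs at least $J$ episodes.\qed

\end{document}
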